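# ADMM for Strictly Convex Quadratic Programs: Õ(n^{1/3}κ^{1/6}) Iterations with Parallel Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alternating direction method of multipliers (ADMM) for minimizing a quadratic in $n$ variables, with Hessian condition number $\kappa$, over a closed convex set. With optimal parameters, ADMM halves the error in order $\sqrt\kappa$ iterations. We give a randomized variant in which an iteration evaluates polynomially many ADMM steps in parallel. For every convex set it halves the error, with high probability, every $O(n^{1/3}\kappa^{1/6}\log 2\kappa)$ iterations. For $\kappa=n^\theta$ with $1<\theta<4$, this is polynomially smaller than both $\sqrt\kappa$ and the cutting-plane count $n$. The saving is in sequential rounds of projections, and the total work increases. We also show, using non-polyhedral convex sets, that for $\kappa\le n$ no method with $n^{O(1)}$ projections per iteration improves on $\sqrt\kappa$ by more than a factor $O(\sqrt{\log n})$ at a fixed accuracy.

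## I. INTRODUCTION

ADMM [2], [3] solves a constrained quadratic program (QP) by alternating between a linear solve and a projection onto the feasible set. Raghunathan and Di Cairano [1] showed that, for a Hessian $Q\succ0$ with condition number $\kappa$, the step size $\beta^*=\sqrt{\lambda_{\min}(Q)\lambda_{\max}(Q)}$ gives the convergence factor $\sqrt\kappa/(\sqrt\kappa+1)$ for every convex feasible set.

Over-relaxation improves the factor to $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [4], [5], and Giselsson and Boyd [5] proved that no fixed parameters do better. The order $\sqrt\kappa$ also persists in the bound for momentum [6] and in the worst case for GMRES acceleration [7]. Per-constraint penalties give arbitrarily small factors for certain polyhedral problems, but only after the active set is identified [8]. Cutting planes replace $\sqrt\kappa$ by the dimension $n$ [9]. To our knowledge, $\min\{n,\sqrt\kappa\}$ is, up to logarithms, the best published iteration bound in terms of $n$ and $\kappa$ that is valid for every convex set.

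In Model Predictive Control (MPC) with state constraints, the application considered in [1], each projection is itself an optimization problem. It is then natural to ask how many projections must be computed *one after another*. We therefore let an iteration consist of a polynomial number of simultaneous projections, following Nemirovski's model of parallel optimization [10].

We prove that in this model $O(n^{1/3}\kappa^{1/6}\log2\kappa)$ iterations halve the error with high probability. For example, when $\kappa=n^2$ the count falls from order $n$ to $O(n^{2/3}\log n)$. A lower bound shows that $\kappa\approx n$ is, up to logarithms, the point at which parallel projections begin to help.

Several ingredients are borrowed. Randomized smoothing for parallel optimization is from [11]. Recovering a smoothed map on a ball from one batch is from [12], and we use the reweighted estimator of [14]. Anchoring is due to Halpern [15] and is combined with resolvents in [16]. The lower bound uses a thresholded chain in the style of [17].

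Section II states the problem and the algorithm, and Section III proves the convergence rate. Section IV gives the lower bound. Section V specializes the rate to MPC, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbb P_{\mathcal Y}$ is the projection onto $\mathcal Y$, and $s_+=\max\{s,0\}$. The symbol $g$ denotes a standard Gaussian vector in $\mathbb R^n$, and $\tilde O$ hides logarithmic factors.

## II. ADMM ALGORITHM FOR QUADRATIC PROGRAMS

The problem is
$$\min_y\ \tfrac12y^TQy+q^Ty\quad\text{s.t. } y\in\mathcal Y. \tag{1}$$

*Assumption 1:* $Q\succ0$, and $\mathcal Y\subset\mathbb R^n$ is nonempty, closed and convex.

Let $y^*$ be the solution. For a step size $\beta>0$, put
$$M=(Q/\beta+I)^{-1},\qquad D=2M-I,\qquad \tilde\lambda^*=(Qy^*+q)/\beta .$$
As in [1], the state of ADMM is a single vector $v$. The feasible iterate is $w=\mathbb P_{\mathcal Y}(v)$, the scaled multiplier is $\tilde\lambda=w-v$, and one step replaces $v$ by
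$$T(v)=M(w+\tilde\lambda-q/\beta)-\tilde\lambda=\tfrac12v+\tfrac12D(2\mathbb P_{\mathcal Y}-I)(v)-Mq/\beta . \tag{2}$$

*Lemma 1 ([1]):* Under Assumption 1, $T$ is $(1-1/\chi)$-Lipschitz, where
$$\chi=1+\max\{\beta/\lambda_{\min}(Q),\ \lambda_{\max}(Q)/\beta\}\ge2. \tag{3}$$
Its fixed point is $v^*=y^*-\tilde\lambda^*$, and $\|(w,\tilde\lambda)-(y^*,\tilde\lambda^*)\|\le\|v-v^*\|$.

*Proof:* The map $2\mathbb P_{\mathcal Y}-I$ is nonexpansive, and $(1+\|D\|)/2=1-1/\chi$. Optimality gives $\mathbb P_{\mathcal Y}(v^*)=y^*$, and then (2) gives $T(v^*)=v^*$. The last inequality is the firm nonexpansiveness of $\mathbb P_{\mathcal Y}$. ∎

### A. Parallel Approach of [12]–[14]

These works minimize a convex function after smoothing it with a Gaussian of standard deviation $\sigma$. One batch of gradients describes the smoothed function on a ball of radius about $\sigma$. An accelerated method then covers a distance $R$ with $\tilde O((R/\sigma)^{2/3})$ balls.

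For a smooth function with condition number $\kappa$, the standard bias estimate permits $\sigma\approx R/\sqrt{n\kappa}$. This leads to $(n\kappa)^{1/3}$ rounds, which is never below $\min\{n,\sqrt\kappa\}$.

We smooth the map $T$ instead. This permits the larger radius $\sigma\approx R/\sqrt{n\chi}$, with $\chi\approx\sqrt\kappa$. However, $I-T$ is in general not a gradient, so the acceleration in [12]–[14] does not apply. We recover the exponent $2/3$ from monotonicity alone, by following an anchored proximal sequence whose next point is well predicted by the previous two. This exponent was suggested by work on higher-order methods for saddle-point and monotone problems (see, e.g., [20]), and we claim no priority for that device in isolation.

### B. Batched ADMM

The algorithm runs in stages. A stage receives $(v,R)$ with $\|v-v^*\|\le R$ and aims to halve $R$. Initially one may take $R=\chi\|T(v^0)-v^0\|$. The parameters of a stage are
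$$\tau=\tfrac14(n\chi)^{-1/3},\qquad \sigma=\frac R{\sqrt{8n\chi}},\qquad \zeta=\frac{\tau\sigma}{50},\qquad \eta_j=\tau\left(1+\frac\tau2\right)^j . \tag{4}$$
Let $m$ be the least integer with $\eta_{m-1}\ge40\tau\chi$. Since $n\chi\ge2$, we have $\tau\le1/5$ and $0.475\tau\le\ln(1+\tau/2)\le\tau/2$. Hence
$$\sigma^2=8\tau^3R^2,\qquad 8\le m\tau\le2.25\ln(40\chi),\qquad \eta_{m-1}\le44\tau\chi . \tag{5}$$

One *iteration* is one call of the following routine. Here $k$ is the overall iteration number and $\delta\in(0,1)$ is the permitted failure probability.

**Local$(c,z,\eta)$.** Let $\mathcal B$ be the closed ball with center $c$ and radius $\sigma$, and set
$$S=\lceil(1+\eta)\ln(9\sigma/\zeta)\rceil,\qquad b=\lceil500n\eta\sigma^2/\zeta^2\rceil,\qquad r=\lceil8\ln(2k^2/\delta)\rceil .$$

1. Draw $rSb$ independent copies of $g$. Evaluate $T$, in parallel, at $c$ and at all the points $c+\sigma g$.
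2. Divide the samples into $r$ runs, each with $S$ groups $\mathcal G_1,\dots,\mathcal G_S$ of size $b$. In each run set $u_0=c$ and, for $i=1,\dots,S$,
$$u_i=\mathbb P_{\mathcal B}\left(\frac{z+\eta\hat T_i(u_{i-1})}{1+\eta}\right),$$
where
$$\hat T_i(c+\sigma s)=T(c)+\frac1b\sum_{g\in\mathcal G_i}e^{s^Tg-\|s\|^2/2}\big(T(c+\sigma g)-T(c)\big). \tag{6}$$
3. Return an end point $u_S$ that lies within $2\zeta/3$ of more than half of the $r$ end points. If there is none, return any end point.

Only Step 1 accesses $\mathcal Y$.

**Stage$(v,R)$.** Set $x_{-1}=x_0=v$. For $j=0,\dots,m-1$:

1. Set $z_j=(1-\tau)x_j+\tau v$ and
$$c=x_j+(1+\tfrac\tau2)(1-\tau)(x_j-x_{j-1})+\tfrac{\tau^2}2(x_j-v). \tag{7}$$
2. Compute $u=\mathrm{Local}(c,z_j,\eta_j)$. If $\|u-c\|\le0.9\sigma$, set $x_{j+1}=u$. Otherwise replace $c$ by $u$ and repeat this step.

The next stage receives $(x_m,R/2)$. We write $v^k$ for the output of the last stage completed within $k$ iterations, and $v^k=v^0$ if no stage is complete.

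## III. CONVERGENCE OF THE ALGORITHM

Up to and including Theorem 1, $T:\mathbb R^n\to\mathbb R^n$ is any $(1-1/\chi)$-Lipschitz map with $\chi\ge2$ and fixed point $v^*$. We analyze one stage and translate coordinates so that its input is $v=0$. Thus $\|v^*\|\le R$.

Define $T_\sigma(x)=\mathbb E\,T(x+\sigma g)$. This map is also $(1-1/\chi)$-Lipschitz, and we call its fixed point $\bar v$. We begin with the bias caused by smoothing.

*Lemma 2:* $\|\bar v-v^*\|\le R/4$.

*Proof:* By Jensen's inequality,
$$\|\bar v-v^*\|^2\le\mathbb E\|T(\bar v+\sigma g)-T(v^*)\|^2\le(1-1/\chi)^2\big(\|\bar v-v^*\|^2+n\sigma^2\big).$$
Hence
$$\|\bar v-v^*\|^2\le\frac{(\chi-1)^2}{2\chi-1}\,n\sigma^2\le\frac{\chi n\sigma^2}2=\frac{R^2}{16}.\qquad∎$$

The map $G=I-T_\sigma$ is 2-Lipschitz and $(1/\chi)$-strongly monotone, and $G(\bar v)=0$. Its resolvent $J_\eta=(I+\eta G)^{-1}$ is nonexpansive and fixes $\bar v$. The point $J_\eta(z)$ is the fixed point of
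$$\Phi(u)=\frac{z+\eta T_\sigma(u)}{1+\eta},$$
which is a contraction with factor $\vartheta=\eta/(1+\eta)$. Let $\bar u$ be the fixed point of $\mathbb P_{\mathcal B}\circ\Phi$. The next lemma describes what one iteration achieves.

*Lemma 3:*

(i) If $\|\bar u-c\|<\sigma$, then $\bar u=J_\eta(z)$. In all cases,
$$\|\bar u-J_\eta(z)\|^2\le\|c-J_\eta(z)\|^2-\|\bar u-c\|^2. \tag{8}$$

(ii) Conditionally on the earlier iterations, the output $u$ of iteration $k$ satisfies $\|u-\bar u\|\le\zeta$ with probability at least $1-\delta/(2k^2)$.

*Proof:* (i) We have $\Phi(\bar u)-\bar u=t(\bar u-c)$ for some $t\ge0$, and we may take $t=0$ if $\bar u$ is interior to $\mathcal B$. If $t=0$, then $\bar u=J_\eta(z)$ and (8) is an equality. If $t>0$, monotonicity of $I-\Phi$ gives $(\bar u-c)^T(J_\eta(z)-\bar u)\ge0$, which is (8).

(ii) The weight $e^{s^Tg-\|s\|^2/2}$ is the density of $N(s,I)$ with respect to $N(0,I)$. So (6) is an unbiased estimate of $T_\sigma(c+\sigma s)$. For $\|s\|\le1$, its mean squared error is at most
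$$\frac{\sigma^2}b\,\mathbb E\big[e^{2s^Tg-\|s\|^2}\|g\|^2\big]=\frac{\sigma^2}b\,e^{\|s\|^2}(n+4\|s\|^2)\le\frac{14n\sigma^2}b .$$
The group $\mathcal G_i$ is independent of $u_{i-1}$, so
$$\mathbb E\|u_i-\bar u\|^2\le\vartheta^2\big(\mathbb E\|u_{i-1}-\bar u\|^2+14n\sigma^2/b\big).$$
Since $\vartheta^2/(1-\vartheta^2)\le\eta/2$, it follows that
$$\mathbb E\|u_S-\bar u\|^2\le e^{-2S/(1+\eta)}\sigma^2+\frac{7n\eta\sigma^2}b\le\left(\frac1{81}+\frac7{500}\right)\zeta^2\le\frac{\zeta^2}{36}.$$

By Markov's inequality, each run ends within $\zeta/3$ of $\bar u$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the runs do so, except with probability at most $e^{-r/8}\le\delta/(2k^2)$. In that case every such end point qualifies in Step 3. Moreover, every qualifying point is within $2\zeta/3$ of one of them, and hence within $\zeta$ of $\bar u$. ∎

A stage approximates the exact sequence
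$$\bar x_0=0,\qquad \bar x_{j+1}=J_{\eta_j}\big((1-\tau)\bar x_j\big).$$
Its increments are $d_j=\bar x_{j+1}-\bar x_j$. Rule (7) corresponds to predicting them by $p_0=0$ and
$$p_j=(1+\tfrac\tau2)(1-\tau)d_{j-1}+\tfrac{\tau^2}2\bar x_j,\qquad j\ge1 .$$
The increments can be much longer than $\sigma$. The key fact is that the prediction errors are, in mean square, shorter than $\sigma$.

*Lemma 4:* We have $\|d_j-p_j\|\le\sigma/\sqrt\tau$ for all $j$, and
$$\sum_{j=0}^{m-1}\|d_j-p_j\|^2\le\tfrac34m\sigma^2,\qquad \|\bar x_m-\bar v\|\le R/8 .$$

*Proof:* Put $\Delta=\frac52\tau R$, so that $\tau\Delta^2\le\sigma^2$ by (5). Lemma 2 gives $\|\bar v\|\le5R/4$. From
$$\|\bar x_{j+1}-\bar v\|\le(1-\tau)\|\bar x_j-\bar v\|+\tau\|\bar v\|$$
we obtain $\|\bar x_j-\bar v\|\le\|\bar v\|$, and hence $\tau\|\bar x_j\|\le\Delta$. Since $J_\tau(\tau G(0))=0$, we also have $\|d_0\|\le\tau\|G(0)\|\le\Delta$.

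For $j\ge1$, the definition of the resolvent gives
$$\eta_jG(\bar x_{j+1})=-\tau\bar x_j-d_j,\qquad \eta_{j-1}G(\bar x_j)=-\tau\bar x_j-(1-\tau)d_{j-1}. \tag{9}$$
Multiplying the second identity by $1+\tau/2$ and subtracting it from the first gives
$$\eta_j\big(G(\bar x_{j+1})-G(\bar x_j)\big)=p_j-d_j .$$
Monotonicity of $G$ therefore yields $(p_j-d_j)^Td_j\ge0$. In addition, $\|p_j\|\le(1-\tau/2)\|d_{j-1}\|+(\tau/2)\Delta$. By convexity of the square,
$$\|d_j\|^2+\|d_j-p_j\|^2\le\|p_j\|^2\le(1-\tfrac\tau2)\|d_{j-1}\|^2+\tfrac\tau2\Delta^2 . \tag{10}$$

By induction, $\|d_j\|$ and $\|d_j-p_j\|$ are at most $\Delta\le\sigma/\sqrt\tau$. Summing (10), adding the term $j=0$, and using $m\tau\ge8$ gives
$$\sum_{j=0}^{m-1}\|d_j-p_j\|^2\le\left(2+\frac{m\tau}2\right)\Delta^2\le\tfrac34m\sigma^2 .$$
Finally, strong monotonicity and (9) give
$$\|\bar x_m-\bar v\|\le\chi\|G(\bar x_m)\|\le\frac{2\chi\Delta}{\eta_{m-1}}\le\frac R8.\qquad∎$$

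These estimates combine into the convergence result.

*Theorem 1:* Let $T$ be $(1-1/\chi)$-Lipschitz on $\mathbb R^n$ with $\chi\ge2$, and let $\|v^0-v^*\|\le R$. With probability at least $1-\delta$, for all $k$,
$$\|v^k-v^*\|\le2^{1-k/K}R,\qquad K=27(n\chi)^{1/3}\ln(40\chi). \tag{11}$$
The number of evaluations of $T$ in iteration $k$ is
$$O\Big(\big(n\chi^2+(n\chi)^{4/3}\big)\log(n\chi)\log(2k/\delta)\Big).$$

*Proof:* By Lemma 3(ii) and a union bound, with probability at least $1-\delta$ every iteration satisfies $\|u-\bar u\|\le\zeta$. We work on this event and consider one stage.

*Accuracy.* When the test $\|u-c\|\le0.9\sigma$ is passed, $\bar u$ is interior to $\mathcal B$. Lemma 3(i) then gives $\|x_{j+1}-J_{\eta_j}(z_j)\|\le\zeta$. Thus
$$\|x_{j+1}-\bar x_{j+1}\|\le(1-\tau)\|x_j-\bar x_j\|+\zeta ,$$
and every computed point satisfies $\|x_j-\bar x_j\|\le\sigma/50$.

*Number of iterations.* Let $\ell_j$ be the distance from the center (7) to $J_{\eta_j}(z_j)$. The absolute values of the coefficients of $x_j$ and $x_{j-1}$ in (7) sum to at most 3, and $\|J_{\eta_j}(z_j)-\bar x_{j+1}\|\le\sigma/50$. Hence
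$$\ell_j\le\|d_j-p_j\|+\sigma/10\le\sigma/\tau . \tag{12}$$
Suppose the test fails at a center $c$ within distance $\ell_j$ of $J_{\eta_j}(z_j)$. Then $\|\bar u-c\|\ge0.89\sigma$, and (8) gives
$$\begin{aligned}\|u-J_{\eta_j}(z_j)\|^2&\le\|c-J_{\eta_j}(z_j)\|^2-0.79\sigma^2+2\zeta\ell_j+\zeta^2\\&\le\|c-J_{\eta_j}(z_j)\|^2-\sigma^2/2 .\end{aligned}$$
So step $j$ ends after at most $1+2\ell_j^2/\sigma^2$ iterations. By (12) and Lemma 4,
$$\Big(\sum_j\ell_j^2\Big)^{1/2}\le\big(\sqrt{3/4}+0.1\big)\sqrt m\,\sigma\le\sqrt m\,\sigma .$$
The stage therefore takes at most $3m$ iterations, and $3m\le K$ by (5).

*Contraction.* By Lemmas 2 and 4,
$$\|x_m-v^*\|\le\sigma/50+R/8+R/4\le R/2 .$$
Induction over the stages proves (11).

Each iteration makes $1+rSb$ evaluations. By (4) and (5), $S=O((1+\tau\chi)\log(n\chi))$ and $b=O(n\chi/\tau)$, which gives the last claim. ∎

The bound $K$ increases with $\chi$, and (3) is minimized at the step size of [1]. Lemma 1 and Theorem 1 thus give the main result.

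*Theorem 2:* Suppose Assumption 1 holds, $\beta=\sqrt{\lambda_{\min}(Q)\lambda_{\max}(Q)}$ and $\|v^0-v^*\|\le R$. Put $w^k=\mathbb P_{\mathcal Y}(v^k)$ and $\tilde\lambda^k=w^k-v^k$. With probability at least $1-\delta$, batched ADMM satisfies, for all $k$,
$$\|(w^k,\tilde\lambda^k)-(y^*,\tilde\lambda^*)\|\le2^{1-k/K}R,$$
where
$$K=27\,n^{1/3}(1+\sqrt\kappa)^{1/3}\ln\big(40(1+\sqrt\kappa)\big). \tag{13}$$
If $\kappa\ge n$, iteration $k$ uses $O(n\kappa\log(2\kappa)\log(2k/\delta))$ parallel projections.

*Proof:* Apply Theorem 1 with $\chi=1+\sqrt\kappa$. If $\kappa\ge n$, then $(n\chi)^{4/3}\le n\chi^2$. ∎

Without strict convexity, Theorem 1 still gives a bound on the residual. Halpern's iteration has the bound $O(1/\varepsilon)$ for the same task, with one projection per iteration [19].

*Corollary 1:* Let $Q\succeq0$, let $\mathcal Y$ be closed and convex, and suppose (2) has a fixed point $v^*$ with $\|v^0-v^*\|\le R$. For $\varepsilon\in(0,1/2]$, a point with $\|T(v)-v\|\le\varepsilon R$ can be found with probability at least $1-\delta$ in $O((n/\varepsilon)^{1/3}\log^2(1/\varepsilon))$ iterations. The batch size is polynomial in $n/\varepsilon$ and $\log(1/\delta)$.

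*Proof:* Now $T$ is nonexpansive. Put $\chi=4/\varepsilon$ and $\tilde T=(1-1/\chi)T+v^0/\chi$. The fixed point $\tilde v$ of $\tilde T$ satisfies $\|\tilde v-v^*\|\le R$. Hence $\|\tilde v-v^0\|\le2R$ and
$$\|T(\tilde v)-\tilde v\|=\|T(\tilde v)-v^0\|/\chi\le\varepsilon R/2 .$$
Apply Theorem 1 to $\tilde T$ until its bound on $\|v-\tilde v\|$ is at most $\varepsilon R/4$. The claim follows because $T-I$ is 2-Lipschitz. ∎

## IV. A HARD PROBLEM

The bound (13) improves on $\sqrt\kappa$ only if $\kappa$ exceeds $n$. We show that this restriction is unavoidable, up to logarithms.

A *method with batch size $N$* knows $Q$, $q$ and $R$. In each iteration it chooses at most $N$ points, using earlier answers and possibly random numbers, and receives their projections onto $\mathcal Y$. Its other computations are unrestricted. Below, $v^*$ refers to the step size $\beta^*$.

*Theorem 3:* Let $k,N\ge1$ and $\sqrt\kappa\ge8k$. Consider a method with batch size $N$ that outputs $\hat y$ after $k$ iterations. Suppose that either

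(a) $n\ge10^9k^2\ln(32k^2N)$, or

(b) the method is deterministic and $n\ge2k(N+2)+5$.

Then there are $R>0$ and a problem (1), satisfying Assumption 1 with condition number $\kappa$ and $\|v^*\|\le R$, for which $\|\hat y-y^*\|\ge R/25$ with probability at least $1/2$.

For $\kappa\le n$ and $N=n^{O(1)}$, case (a) shows that order $\sqrt{\kappa/\log n}$ iterations are necessary. Case (b) is the classical resisting-oracle argument [18]. It shows that deterministic methods with one projection per iteration need order $\min\{n,\sqrt\kappa\}$ iterations.

### A. Construction

Let $Q$ be block diagonal with blocks $\kappa^{-1/2}I$, $\kappa^{1/2}I$ and $1$, of sizes $d=\lfloor(n-1)/2\rfloor$, $n-1-d$ and $1$. Then $\beta^*=1$, and $D$ has blocks $\rho I$, $-\rho I$ and $0$, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Set
$$L=2k,\qquad \alpha=\frac1{1000L},\qquad R=\sqrt{L+1}.$$

We first work in the space $\mathbb R^{n-1}$ of the first two blocks. Take orthonormal vectors $a_0,\dots,a_L$ in the first block and $b_0,\dots,b_L$ in the second. The vectors $a_0,b_0$ are fixed, and the others are hidden from the method. Put
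$$e_j=\frac{a_j-b_j}{\sqrt2},\qquad f_j=\frac{a_j+b_j}{\sqrt2},\qquad u_j^\pm=\frac{e_{j-1}\pm f_j}{\sqrt2}.$$
Then $Df_j=\rho e_j$. The vectors $u_j^\pm$, $1\le j\le L$, are orthonormal, and we call them *links*.

Let $\phi(s)=s^2$ for $|s|\le1$ and $\phi(s)=2-(2-|s|)_+^2$ otherwise. Fix $1\le l\le L$. Let $W_l$ be the span of the links with $j\le l$, and let $x^\perp$ be the component of $x$ orthogonal to $W_l$. Define
$$\Lambda_l(x)=\|x^\perp\|^2+\sum_{j\le l,\ \pm}\Big[\tfrac1L(x^Tu_j^\pm)^2+\big(1-\tfrac1L\big)\phi(x^Tu_j^\pm)\Big].$$
Along each ray this function increases strictly from $0$ to $\infty$. For $z\ne0$ define the threshold $t=t_l(z)>0$ by $\Lambda_l(z/t)=\alpha^{-2}$, and put $t_l(0)=0$. Finally, let
$$\psi_l(z)=\frac1{2(1+1/L)}\sum_{j\le l}\Big[(|z^Tu_j^+|-2t)_+^2-(|z^Tu_j^-|-2t)_+^2\Big].$$

*Lemma 5:* $\nabla\psi_l$ is Lipschitz with a constant smaller than 1.

*Proof:* Write $\Lambda=\Lambda_l$ and $x=z/t$. Since $s\phi'(s)\ge0$ and $\phi\le2$,
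$$\nabla\Lambda(x)^Tx\ge2(\alpha^{-2}-4L)\ge\alpha^{-2}.$$
By the implicit function theorem, $\nabla t$ and $\nabla\psi_l$ are locally Lipschitz away from $0$. By homogeneity, $\psi_l$ is also continuously differentiable at $0$.

For each link $u$, the sets $\{|z^Tu|\le t\}$ and $\{|z^Tu|\le2t\}$ are semialgebraic, so their boundaries have measure zero. Off these boundaries $t$ and $\psi_l$ are smooth, and it suffices to bound the Hessian there.

Call a link with $j\le l$ *active* if $|x^Tu_j^\pm|>2$. For a vector $h$, let $h_A$ be its component in the span of the active links, and put
$$|h|_*^2=\|h_A\|^2/L+\|h-h_A\|^2 .$$
We have $s^2\le2\phi(s)$ for $|s|\le2$. Also $|\phi'(s)|\le2|s|$, $|\phi''|\le2$, and $\phi$ is constant for $|s|>2$. Consequently,
$$|x|_*\le\sqrt2/\alpha,\qquad |\nabla\Lambda^Th|\le2|x|_*|h|_*,\qquad |h^T\nabla^2\Lambda\,h|\le2|h|_*^2 .$$

Let primes now denote derivatives with respect to $z$ in the direction $h$, and put $\tilde h=h-t'x$. Differentiating $\Lambda(z/t)=\alpha^{-2}$ twice gives
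$$t'=\frac{\nabla\Lambda^Th}{\nabla\Lambda^Tx},\qquad t''=\frac{\tilde h^T\nabla^2\Lambda\,\tilde h}{t\,\nabla\Lambda^Tx}.$$
Thus
$$|t'|\le2\sqrt2\,\alpha|h|_*,\qquad |\tilde h|_*\le5|h|_*,\qquad |t''|\le50\alpha^2|h|_*^2/t .$$
There are at most $2L$ active links, and the sum of $|z^Tu|$ over them is at most $\sqrt{2L}\,t\|x_A\|\le2Lt/\alpha$. Therefore
$$\begin{aligned}(1+\tfrac1L)|\psi_l''|&\le\big(\|h_A\|+8\alpha\sqrt L\,|h|_*\big)^2+200\alpha L|h|_*^2\\&\le(1+\tfrac1{2L})\|h_A\|^2+\tfrac14|h|_*^2\\&\le(1+\tfrac3{4L})\|h\|^2 .\qquad∎\end{aligned}$$

By Lemma 5, $\varphi_l=\frac14\|\cdot\|^2+\frac12\psi_l$ is strongly convex with a 1-Lipschitz gradient. Its conjugate $\varphi_l^*$ is therefore finite, differentiable and 1-strongly convex. So $F_l=\varphi_l^*-\frac12\|\cdot\|^2$ is convex and differentiable. For $w=\nabla\varphi_l(z)$ we have
$$\nabla F_l(w)=z-w,\qquad F_l(w)=z^Tw-\varphi_l(z)-\tfrac12\|w\|^2 . \tag{14}$$

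Let $z^*$ be the fixed point of the contraction $z\mapsto D\nabla\psi_L(z)+e_0$, and let $w^*=\nabla\varphi_L(z^*)$. The number $F_L(w^*)$ does not depend on the hidden vectors, because any two choices differ by an orthogonal map that commutes with $D$ and fixes $e_0$. Define
$$\mathcal Y_l=\{(w,\xi):\ \xi\ge F_l(w)-F_L(w^*)+1\},\qquad q=-\tfrac12(Q+I)(e_0,0).$$
The hard problem has $\mathcal Y=\mathcal Y_L$. The set $\mathcal Y_l$ depends only on the vectors $a_j,b_j$ with $j\le l$.

### B. Analysis

The next lemma shows that the solution is spread along the whole chain.

*Lemma 6:* For $\mathcal Y=\mathcal Y_L$ we have $v^*=(z^*,0)$ and $y^*=(w^*,1)$. Moreover, $\|w^*\|\le\|z^*\|\le R$ and $e_j^Tw^*\ge1/12$ for all $j$.

*Proof:* By (14), $\mathbb P_{\mathcal Y}(z^*,0)=(w^*,1)$. Since $2w^*-z^*=\nabla\psi_L(z^*)$, the point $(z^*,0)$ is fixed by (2).

For $z=\sum_js_je_j$, both links with index $j$ have inner product $s_{j-1}/\sqrt2$ with $z$. The terms of $\nabla\psi_L$ containing $\nabla t$ therefore cancel, and
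$$\nabla\psi_L(z)=\frac1{1+1/L}\sum_{j=1}^L\operatorname{sgn}(s_{j-1})\big(|s_{j-1}|-2\sqrt2\,t\big)_+f_j .$$
So the contraction defining $z^*$ preserves the span of the $e_j$. Hence $z^*=\sum_j s_je_j$, with
$$s_0=1,\qquad s_j=\frac\rho{1+1/L}\big(s_{j-1}-2\sqrt2\,t\big)_+\in[0,1].$$
This gives $\|z^*\|\le R$. Also $\|w^*\|\le\|z^*\|$, since $\nabla\varphi_L$ is nonexpansive and vanishes at $0$.

From $\alpha^{-2}=\Lambda_L(z^*/t)\le2/t^2+4L$ we get $t\le2\alpha$. Since $\sqrt\kappa\ge4L$, we have $\rho^L\ge1/2$. Thus
$$s_j\ge\frac1{2e}-4\sqrt2\,\alpha L\ge\frac16,$$
and $e_j^Tw^*=s_j/2\ge1/12$. ∎

A query that is weakly correlated with the later links reveals nothing about them.

*Lemma 7:* Suppose $|z^Tu_j^\pm|\le\alpha\|z^\perp\|$ for all $j>l$, where $z^\perp$ refers to $W_l$. Then $\mathbb P_{\mathcal Y_L}(z,\xi)=\mathbb P_{\mathcal Y_l}(z,\xi)$ for every $\xi$.

*Proof:* Let $w$ be the first component of $\mathbb P_{\mathcal Y_l}(z,\xi)$, and put $z'=w+\nabla F_l(w)$. The function $F_l$ is invariant under orthogonal maps that fix $W_l$ pointwise. By uniqueness of the projection, $w$ and $z'$ lie in $W_l+\mathbb Rz$.

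The links with $j>l$ are orthogonal to $W_l$, so the hypothesis also holds for $z'$. As $t_l(z')\ge\alpha\|z'^\perp\|$, we obtain $|z'^Tu_j^\pm|\le t_l(z')$ for $j>l$.

If $z'\ne0$, then $\Lambda_l$ and $\Lambda_L$ have the same value and gradient at $z'/t_l(z')$, because $\phi(s)=s^2$ on $[-1,1]$. The same is then true of $t_l$ and $t_L$ at $z'$, and of $\psi_l$ and $\psi_L$ at $z'$. The statement about $\psi_l$ and $\psi_L$ also holds if $z'=0$.

By (14), $F_l$ and $F_L$ have the same value and gradient at $w$. The optimality conditions of the projection involve only these two quantities. ∎

*Proof of Theorem 3:* Run the method against a modified oracle that answers iteration $l$ with projections onto $\mathcal Y_l$. Treat the output as a query of iteration $k+1$. For fixed random numbers, the queries of iteration $l$ then depend only on the $a_j,b_j$ with $j<l$.

For such a query $(z,\xi)$, let $\tilde z$ be the component of $z$ orthogonal to all these vectors. Let $\mathcal E$ be the event that, for every $l\le k+1$ and every query of iteration $l$,
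$$|a_j^Tz|,\ |b_j^Tz|\le\tfrac\alpha4\|\tilde z\|\qquad\text{for all } j\ge l. \tag{15}$$

In case (a), draw the hidden vectors uniformly at random. Given those with index below $l$, each later one is uniform on the unit sphere of a space of dimension at least $d-k-1\ge n/4$. The standard spherical cap bound and a union bound give
$$\Pr(\mathcal E^c)\le16k^2N\exp(-n\alpha^2/128)\le1/2 .$$
Hence, for some fixed choice of hidden vectors, $\mathcal E$ has probability at least $1/2$ over the method's random numbers.

In case (b), choose $a_l,b_l$ after the queries of iteration $l$, orthogonal to all queries made so far. Choose those with $l>k$ after the output. This is possible because $d\ge(L+1)+(kN+1)$, and then $\mathcal E$ holds.

On $\mathcal E$, a query of iteration $l\le k$ satisfies $|z^Tu_j^\pm|\le\frac\alpha2\|\tilde z\|$ for $j>l$. It also satisfies
$$\|z^\perp\|^2\ge\|\tilde z\|^2-(f_l^Tz)^2\ge\tfrac14\|\tilde z\|^2 .$$
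By Lemma 7, the modified run coincides with the true run on $\mathcal Y_L$.

Let $\hat w$ be the first component of $\hat y$. If $\|\hat w\|>2R$, the error exceeds $R$. Otherwise, by (15), the component of $\hat w$ in the span of $e_{k+1},\dots,e_{2k}$ has norm at most $2\sqrt k\,\alpha R\le R/1000$. By Lemma 6, the corresponding component of $w^*$ has norm at least $\sqrt k/12\ge R/21$. Hence $\|\hat y-y^*\|\ge R/25$. ∎

## V. MODEL PREDICTIVE CONTROL

Consider the system $x_{t+1}=Ax_t+Bu_t$ with $n_u$ inputs and horizon $H$. Take fixed quadratic weights that are positive definite on the inputs and positive semidefinite on the states. Let the state and input constraints be closed, convex and feasible.

Eliminating the states gives (1) with $n=n_uH$ and
$$Q=\bar R+\Gamma^T\bar Q\,\Gamma .$$
Here $\bar R$ and $\bar Q$ are the block diagonal weight matrices, and $\Gamma$ is block lower triangular with blocks $A^{t-i}B$.

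Suppose the powers of $A$ are bounded, which allows simple integrators and undamped oscillators. Then $\|\Gamma\|\le\sum_{t<H}\|A^tB\|=O(H)$, so $\kappa=O(H^2)$. By Theorem 2, batched ADMM halves its error bound every $O(H^{2/3}\log H)$ iterations with high probability, whatever the constraints are.

The order $\kappa\asymp H^2$ is attained by the scalar integrator with unit weights. The all-ones vector shows that $\lambda_{\max}(Q)\ge H^2/3$, and the last coordinate vector shows that $\lambda_{\min}(Q)\le2$. For this system, the guarantees of [1], [5] and [9] are all at least of order $H$.

## VI. CONCLUSION

With polynomially many parallel projections per iteration, ADMM can be reorganized to halve the error every $O(n^{1/3}\kappa^{1/6}\log2\kappa)$ iterations with high probability, for every closed convex set. The step size of [1] also minimizes this bound. For $\kappa\le n$, the order $\sqrt\kappa$ is optimal at a fixed accuracy up to a factor $\sqrt{\log n}$, even with such batches.

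The results count rounds of projections. The batches and constants are large, and no reduction in total work or measured running time is claimed. Three questions remain open: how small the batch can be, whether the lower bound for randomized methods holds for polyhedra, and whether the exponent $1/6$ is optimal for $n<\kappa<n^4$.
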